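# Uniformly near-optimal detection of spatial patterns on every geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Most tests for spatially variable genes are quadratic forms whose sensitivity is set by a kernel [1]. Every kernel favors some patterns over others, which appears to rule out a principled default. Here we show that such a default exists on every geometry, and we determine its cost. We measure cost by regret: the factor by which the squared amplitude of a pattern must grow before a test matches the best distance-decay kernel for that pattern. For any $n$ locations and any dissimilarity, one explicit kernel has regret $O(\log^{3/2}n)$, and the exponent $3/2$ cannot be lowered. In planar tissue the optimal order is $\log^{1/2}n$, attained by inverse-distance weighting. Gaussian, Matérn and conditional autoregressive kernels instead have regret of order at least $n^{1/4}$, however their range is fixed. Lineage trees also admit a kernel with regret $O(\log^{1/2}n)$. Among all tests, quadratic or not, the optimal regret in planar tissue has order $\log^{1/4}n$, and a quartic statistic achieves this bound on every geometry. The guarantees hold for every mean pattern, without smoothness assumptions.

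## 1 Main

Consider a biologist who has measured thousands of genes at a million positions in a tumor. Some genes follow a gradient across the section, some mark niches a few cells wide, and some do both. She must choose her test before seeing which is which. A colleague who knew each pattern in advance could choose a different kernel for every gene. How much stronger must a pattern be for her to find it too?

Su et al. [1] showed that the common spatial tests are, exactly or asymptotically, $Q$-tests based on a statistic $z^\top Kz$. They characterized consistency through the spectrum of $K$ and explained how Moran's $I$ loses signal by cancellation. Because weight given to one mode is taken from another, they concluded that no universal winner can exist, and they recommended Matérn and conditional autoregressive (CAR) kernels as defaults. Consistency, however, does not say how much signal a default wastes.

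Related work addresses narrower comparisons. No goodness-of-fit test is sensitive in all directions [2]. Aggregation over bandwidths comes within an iterated logarithm of the best test in a finite list, or of the minimax rate over smoothness classes [3–6]. Candidate weight matrices can be compared by their local information under an autoregressive model [7]. To our knowledge, none of these results compares one test with all distance-decay kernels, pattern by pattern, on an arbitrary geometry.

Here we make that comparison (Table 1). The competitors are all kernels $K_{ij}=w(d_{ij})$ with $w$ nonnegative and nonincreasing. They include radius graphs, Gaussian and Matérn kernels of every bandwidth, and their mixtures. Regret is the extra factor in squared amplitude needed to match the best competitor, in the worst case over patterns (Methods).

**Table 1. Orders of regret for $n$ locations.**

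| Geometry | Best single kernel | Best test of any form |
|---|---|---|
| Planar tissue | $\log^{1/2}n$ | $\log^{1/4}n$ |
| Lineage tree | at most $\log^{1/2}n$ | at most $\log^{1/4}n$ |
| Worst case over all geometries | $(\log n)^{3/2-o(1)}$ | $\log^{1/4}n$ |

### 1.1 One kernel competes with every distance-decay kernel

For any dissimilarity, we construct a kernel with regret $O(\log^{3/2}n)$ from the ranks of the pairwise distances alone (Theorem 1). The competitors need not commute or be positive semidefinite, so there is generally no shared harmonic basis in which to compare them. We dominate all of them at once in the positive semidefinite order. The argument adapts the Rademacher–Menshov method, whose noncommutative form is due to Defant and Junge [8].

The exponent is intrinsic. There are metric spaces on which every kernel has regret at least $c(\log n)^{3/2}/(\log\log n)^2$ (Theorem 2).

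### 1.2 Inverse distance is the optimal default in planar tissue

In the plane, a decaying kernel of unit norm has response at most $C/|\omega|$ at frequency $\omega$. Up to a constant, this envelope is the Fourier transform of $1/r$. Inverse-distance weights, long used in geography [9], therefore dominate every competitor once a diagonal is added. Their regret is $O(\log^{1/2}n)$ on irregular cell positions in tissue of any shape, and no kernel achieves a smaller order (Theorem 3).

Theorem 3 also forces the spectrum. A kernel with small regret must have $k$th eigenvalue close to $k^{-1/2}$ after normalization. Gaussian and Matérn kernels, and CAR kernels on a grid, violate this law and have regret of order at least $n^{1/4}$ (Corollary 3.1). Even choosing the best dyadic Gaussian bandwidth with hindsight can lose a factor of order $\log^{1/2}n$ (Supplementary Note 5).

The guarantee has a distribution-free form. Moran's $I$ with inverse-distance weights and permutation calibration retains the $\log^{1/2}n$ threshold under independent noise of finite variance, for patterns with enough spatial coherence (Corollary 3.2).

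### 1.3 Lineage trees and graph filters admit equally good defaults

On every ultrametric tree, balanced or not, an explicit kernel has regret $O(\log^{1/2}n)$ and can be evaluated in near-linear time (Theorem 4). Against low-pass filters on a graph, the optimal kernel regret is exactly $(\sum_{k\le n}1/k)^{1/2}$, about 3.8 for a million cells (Proposition 4.1). This elementary case parallels the logarithmic loss of a single contrast for ordered means [10].

### 1.4 A quartic test attains the limit for all tests

A polynomial of degree four has regret $O(\log^{1/4}n)$ on every geometry, including those on which each kernel loses nearly $\log^{3/2}n$. In planar tissue no test can improve this order (Theorem 5). The lower bound uses the second-moment method [11] with signal on a sparse set of scales, much as for the orthant cone in [12]. Restricting attention to $Q$-tests in tissue thus squares the unavoidable regret.

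### 1.5 Discussion

Pattern preference cannot be eliminated, but its cost can be made logarithmic. For an analyst without prior knowledge of scale, the results replace the choice of a bandwidth with one kernel and one null calibration. Inverse distance is also convenient to compute, by fast Fourier transforms on rasters and by multipole methods on irregular positions.

The results have limits. They concern orders of magnitude, and we have not optimized constants or run benchmarks. The matching bounds assume Gaussian noise of known scale. The competitors exclude kernels tailored to a direction, a period or a location. Finally, a factor $(\log\log n)^2$ separates Theorems 1 and 2.

## 2 Methods

### 2.1 Efficacy and regret

We observe $z=f+\varepsilon\in\mathbb R^n$, with $n\ge4$ and $\varepsilon\sim N(0,I)$, and test $f=0$. This is the population-standardized model of [1]. Fix a level $\alpha>0$ and a power $\beta$ with $\alpha+\tfrac12<\beta<1$. A test *detects* $f$ if it rejects with probability at least $\beta$.

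The $Q$-test with symmetric kernel $K\ne0$ rejects when $z^\top Kz$ exceeds its exact null upper $\alpha$-quantile. Its *efficacy* is

$$
e_K(f)=\min\left\{\frac{f^\top Kf}{\|K\|_F},\ \frac{(f^\top Kf)^2}{\|Kf\|^2}\right\}
$$

if $f^\top Kf>0$, and zero otherwise. Efficacy scales with squared amplitude and determines detection up to constants (Lemma 1). For positive semidefinite $K$, the first term is the minimum, because $\|Kf\|^2\le\|K\|_F\,f^\top Kf$.

Let $d_{ij}=d_{ji}>0$ for $i\ne j$, and let $d_{ii}=0$. The class $\mathcal D$ consists of all $K_{ij}=w(d_{ij})$ with $w\ge0$ nonincreasing and $w(0)>0$. It contains $I$. Put $e_*(f)=\sup_{K\in\mathcal D}e_K(f)$. The regrets of a level-$\alpha$ test $\phi$ and of a kernel $M$ are

$$
\operatorname{Reg}(\phi)=\inf\{R:\phi\text{ detects every }f\text{ with }e_*(f)\ge R\},
\qquad
\varrho(M)=\sup_{f\ne0}\frac{e_*(f)}{e_M(f)}.
$$

They agree up to constants for $Q$-tests (Lemma 2).

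Our upper bounds use only $e_K(f)\le (f^\top Kf)_+/\|K\|_F$. They therefore also cover zero-diagonal radius graphs of mean degree at least one, since restoring the diagonal raises the quadratic form and multiplies the norm by at most $\sqrt2$. Mutual nearest-neighbor graphs are radius graphs for the dissimilarity given by the larger of the two neighbor ranks.

### 2.2 Construction on an arbitrary geometry

List the $N=n(n+1)/2$ unordered pairs, including self-pairs, by nondecreasing dissimilarity. Let $E_k$ be the symmetric 0/1 matrix of the $k$th pair, with $E_k=0$ for $k>N$. Set $J=\lfloor\log_2N\rfloor+1$.

On each block of integers $[2^j,2^{j+1})$, $0\le j<J$, take the orthonormal Haar basis. Its constant vector has depth zero. For each dyadic subinterval $U$ of length $2^{j-\ell+1}\ge2$, the vector equal to $|U|^{-1/2}$ on the left half and $-|U|^{-1/2}$ on the right half has depth $\ell$. For a basis vector $h$, write $\ell(h)$ for its depth and $B_h=\sum_kh_kE_k$. Define

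$$
M_{\rm rank}=\Big(2J\sum_h2^{-\ell(h)}B_h^2\Big)^{1/2},
$$

$$
T(z)=\sum_h2^{-3\ell(h)/4}\Big[(z^\top B_hz-\operatorname{tr}B_h)^2-4\|B_hz\|^2+2\|B_h\|_F^2\Big].
$$

Basis vectors of equal depth have disjoint supports, so $M_{\rm rank}$ can be formed in $O(n^3\log n)$ arithmetic operations.

### 2.3 Planar tissue

A *planar tissue* is a set of $n$ points $s_i$ in a square of side $L\ge1$, pairwise at least one unit apart, with $n\ge\theta L^2$ for a fixed $\theta>0$. Distances are Euclidean. Holes, disconnected fragments and uneven density are allowed. Let $W_{ij}=1/d_{ij}$ for $i\ne j$ and $W_{ii}=0$. Set

$$
M_{\rm inv}=W+\kappa I,\qquad \kappa=\kappa_0+\sqrt{\log n},
$$

where $\kappa_0$ is an absolute constant fixed in Supplementary Note 3.

### 2.4 Conventions and results used

Positive constants $c,C$ may change between lines and depend only on $\alpha,\beta,\theta$, unless stated otherwise. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\lambda_1\ge\dots\ge\lambda_n$ for eigenvalues.

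We use two published results. First, $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$ [13]. Second, the Carbery–Wright inequality [14] states that a nonzero polynomial $P$ of degree at most $p$ in independent standard normal variables satisfies

$$
\Pr\{|P|\le\delta(\mathbb EP^2)^{1/2}\}\le Cp\,\delta^{1/p}\qquad(\delta>0). \tag{1}
$$

## Supplementary Note 1. From power to matrix inequalities

**Lemma 1 (Efficacy determines detection).** *There are $c_0,C_0>0$, depending only on $\alpha,\beta$, such that the $Q$-test with kernel $K$ detects $f$ if $e_K(f)\ge C_0$, and only if $e_K(f)\ge c_0$.*

*Proof.* Put $m=f^\top Kf$, $Y=2f^\top K\varepsilon$ and $V=\varepsilon^\top K\varepsilon-\operatorname{tr}K$. Then $Y\sim N(0,4\|Kf\|^2)$, and $V$ has a continuous law with mean zero and variance $2\|K\|_F^2$. The test rejects when $m+Y+V>q$, where $\Pr(V>q)=\alpha$. Chebyshev's inequality gives $q\le\sqrt{2/\alpha}\,\|K\|_F$, and a second application gives sufficiency.

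Now suppose that the test detects $f$. It accepts when $V\le q$ and $Y\le-m$, so

$$
\Pr(Y\le-m)\le1-\beta+\alpha<\tfrac12.
$$

Hence $m>0$ and $m\ge c\|Kf\|$.

The test also accepts when $Y\le0$ and $V\le q-m$. Since $(Y,V)$ and $(-Y,V)$ have the same law, $\Pr(V\le q-m)\le2(1-\beta)$. Therefore

$$
\Pr(|V-q|\le m)\ge2\beta-1-\alpha>\alpha.
$$

Applying (1) to $V-q$ gives $m\ge c\|K\|_F$. ∎

**Lemma 2 (Regret and domination).** *Let $M\ne0$ be symmetric.*

*(a) Its $Q$-test has regret between $c_0\varrho(M)$ and $C_0\varrho(M)$.*

*(b) If $K/\|K\|_F\preceq M$ for every $K\in\mathcal D$, then $M$ is positive definite and $\varrho(M)\le\|M\|_F$.*

*(c) If $\varrho(M)<\infty$, then $f^\top Mf/\|M\|_F\ge e_*(f)/\varrho(M)$ for every $f$.*

*Proof.* If $e_*(f)\ge C_0\varrho(M)$, then $e_M(f)\ge C_0$ and the test detects $f$. Conversely, let $R$ exceed the regret of the test. Rescale any $f\ne0$ so that $e_*(f)=R$. The test detects it, so $e_M(f)\ge c_0$ and $e_*(f)/e_M(f)\le R/c_0$. This proves (a).

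In (b), taking $K=I$ shows that $M$ is positive definite. Then $e_*(f)\le f^\top Mf=\|M\|_F\,e_M(f)$. For (c), note that $e_*(f)\ge e_I(f)>0$ when $f\ne0$. Thus $e_M(f)>0$, and consequently $e_M(f)\le f^\top Mf/\|M\|_F$. ∎

**Remark.** If two kernels satisfy (b) for two classes, their sum satisfies it for the union. One default can therefore serve several notions of distance at once.

## Supplementary Note 2. Kernels on an arbitrary geometry

### A kernel with polylogarithmic regret

The map $h\mapsto B_h$ has norm at most $\sqrt2$ from $\ell_2$ to the Frobenius norm. There are at most $J2^\ell$ Haar vectors of depth $\ell$, and all depths are less than $J$.

**Lemma 3 (Haar coefficients of a decaying kernel).** *Every $K\in\mathcal D$ can be written as $K=\sum_hc_hB_h$ with*

$$
\sum_{\ell(h)=\ell}c_h^2\le2^{1-\ell}\|K\|_F^2\qquad\text{for every }\ell.
$$

*Proof.* Write $K=\sum_kw_kE_k$, where $w_k\ge0$ is nonincreasing and vanishes for $k>N$. Then $\|w\|_2\le\|K\|_F$. Take $c_h=\langle w,h\rangle$.

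In block $j$, the constant vector has $c_h^2\le2^jw_{2^j}^2$. The vector supported on $U$ has

$$
|c_h|\le\tfrac12|U|^{1/2}(w_{\min U}-w_{\max U}).
$$

At a fixed depth these decrements sum to at most $w_{2^j}$. Depth $\ell$ in block $j$ therefore contributes at most $2^{j-\ell}w_{2^j}^2$ to the sum of squares.

For $j\ge1$, monotonicity gives $2^jw_{2^j}^2\le2\sum_{2^{j-1}<k\le2^j}w_k^2$. Hence $\sum_j2^jw_{2^j}^2\le2\|w\|_2^2$. ∎

**Theorem 1 (A default kernel exists on every geometry).** *For every dissimilarity and every $K\in\mathcal D$, we have $K/\|K\|_F\preceq M_{\rm rank}$. Consequently,*

$$
\varrho(M_{\rm rank})\le2(2\log_2n+1)^{3/2}.
$$

*Proof.* Normalize $\|K\|_F=1$. For any vector $v$, the Cauchy–Schwarz inequality and Lemma 3 give

$$
\|Kv\|^2\le\Big(\sum_h2^{\ell(h)}c_h^2\Big)\sum_h2^{-\ell(h)}\|B_hv\|^2\le v^\top M_{\rm rank}^2v.
$$

Thus $K^2\preceq M_{\rm rank}^2$. Taking square roots yields $K\preceq(K^2)^{1/2}\preceq M_{\rm rank}$. Moreover,

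$$
\|M_{\rm rank}\|_F^2=2J\sum_h2^{-\ell(h)}\|B_h\|_F^2\le4J^3.
$$

Lemma 2(b) completes the proof. ∎

### The exponent cannot be lowered

We need nested graphs whose large eigenvalues occur in different directions at different times. The next construction is a finite-field relative of the classical ordering of planar frequencies by angle, which produces large maximal directional Hilbert transforms (see [15]). It uses the familiar representation of a formula as a determinant [16].

**Lemma 4 (Nested sets with large character sums).** *For every integer $m\ge2$, there are an abelian group $G$ with $\log|G|\le Cm\log^2m$ and sets $S_1\subseteq\dots\subseteq S_r\subseteq G$, with $S_r\ne\emptyset$, such that*

$$
\sum_{\chi}\max_k\Big|\sum_{g\in S_k}\chi(g)\Big|^2\ge c\,m^2|G|\,|S_r|,
$$

*where $\chi$ runs over the characters of $G$.*

*Proof.* We identify the nonzero elements of $\mathbb F_3$ with the real numbers $\pm1$ when they occur as coefficients. Put $\zeta=e^{2\pi\mathrm i/3}$.

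*Step 1: a determinant that reads the last nonzero digit.* Let $q=\lceil\log_3m\rceil$ and $p=2q+2$. For $s\in\mathbb F_3^m$, extended by zeros, set

$$
\gamma_i(s)=1+s_i(1-s_i)\prod_{a=1}^q(1-s_{i+a})(1+s_{i+a}).
$$

This equals $-1$ if $s_i=-1$ and the next $q$ digits vanish. Otherwise it equals $1$. Let $\Gamma(s)=\prod_{i\le m}\gamma_i(s)$.

Let $\mathbb E_j$ average over those $s$ whose last nonzero digit is in position $j$. For these, $\gamma_j(s)=s_j$ and $\gamma_i(s)=1$ for $i>j$. Each $i<j$ has $\gamma_i(s)=-1$ with probability at most $3^{-q-1}$. Hence

$$
\mathbb E_j[\Gamma(s)s_j]\ge1-2m3^{-q-1}\ge\tfrac13. \tag{2}
$$

The polynomial $\gamma_i-1$ is a product of $p$ affine factors. Place them, with one sign reversed, in positions $(1,2),(2,3),\dots,(p,1)$ of a $p\times p$ matrix with unit diagonal. Since $p$ is even, its determinant is $\gamma_i$.

Let $\mathcal A$ be the algebra of block-diagonal matrices over $\mathbb F_3$ with $m$ blocks of size $p$. Assembling the blocks gives an affine map $s\mapsto\Lambda(s)\in\mathcal A$ with $\det\Lambda(s)=\Gamma(s)\ne0$. The map is injective, because $\pm s_i$ is an entry of block $i$.

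*Step 2: an exact Fourier transform.* Take $G=\mathcal A\times\mathcal A$ under addition, so that $|G|=3^{2mp^2}$. Write

$$
\widehat F(u,v)=\sum_{a,b}F(a,b)\zeta^{\operatorname{tr}(ua-bv)}.
$$

On $\Omega=\{(a,b):a\text{ invertible}\}$, define

$$
F_s(a,b)=\det(a)\,\zeta^{\operatorname{tr}(ba^{-1}\Lambda(s))},
$$

and set $F_s=0$ elsewhere. Summation over $b$ forces $v=a^{-1}\Lambda(s)$. On $\Omega'=\{(u,v):v\text{ invertible}\}$, we therefore have

$$
\widehat F_s(u,v)=|\mathcal A|\,\Gamma(s)\det(v)\,\zeta^{\operatorname{tr}(u\Lambda(s)v^{-1})}.
$$

As $\Lambda$ is affine, there are maps $\tau:\Omega\to\mathbb F_3^m$ and $t:\Omega'\to\mathbb F_3^m$, and a function $\varphi$ of modulus one, with

$$
F_s=F_0\,\zeta^{s\cdot\tau},\qquad
\widehat F_s=|\mathcal A|\,\Gamma(s)\,\varphi\,\zeta^{s\cdot t}. \tag{3}
$$

For $s\ne0$ and fixed invertible $v$, the quantity $s\cdot t=\operatorname{tr}(u(\Lambda(s)-\Lambda(0))v^{-1})$ is a nonzero linear function of $u$. Thus $t$ is uniformly distributed when $(u,v)$ is uniform on $\Omega'$.

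*Step 3: truncation.* Order $\mathbb F_3^m$ lexicographically, with $0<1<2$ and the first digit most significant. Fourier inversion on $\mathbb F_3^m$ gives

$$
1\{\tau<k\}=3^{-m}\sum_s\sum_{k'<k}\zeta^{s\cdot(\tau-k')}.
$$

By (3), at a point of $\Omega'$ with $t=k$, the transform of $F_01\{\tau<k\}$ has modulus $|\mathcal A||g(k)|$, where

$$
g(k)=3^{-m}\sum_s\Gamma(s)\sum_{k'<k}\zeta^{s\cdot(k-k')}.
$$

Group the pairs $k'<k$ by their first differing position $j$. Summing over the other digits gives

$$
3^{-m}\sum_kg(k)=\sum_{j=1}^m3^{-j-1}\sum_{s:\ s_i=0\text{ for }i>j}\Gamma(s)\,(2\zeta^{s_j}+\zeta^{2s_j}).
$$

The last factor has imaginary part $(\sqrt3/2)s_j$ for $s_j\in\{0,\pm1\}$. There are $2\cdot3^{j-1}$ vectors with last nonzero position $j$. By (2), the imaginary part of the displayed average is

$$
\frac{\sqrt3}{9}\sum_j\mathbb E_j[\Gamma(s)s_j]\ge\frac m{16}.
$$

Since $t$ is uniform, $|\Omega'|=|\Omega|$ and $|\mathcal A|^2=|G|$, it follows that

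$$
\sum_{u,v}\max_k\big|\widehat{F_01\{\tau<k\}}(u,v)\big|^2\ge(m/16)^2|G|\,|\Omega|.
$$

On $\Omega$, the function $F_0$ takes at most six values, all of modulus one. By the triangle inequality, the indicator of one level set $\Omega_0$ satisfies the same bound with $m/96$ in place of $m/16$. The nested sets $\Omega_0\cap\{\tau<k\}$ prove the lemma. ∎

**Theorem 2 (Optimality of the exponent).** *For every sufficiently large $n$, there is an $n$-point metric space on which every kernel satisfies*

$$
\varrho(M)\ge c\,\frac{(\log n)^{3/2}}{(\log\log n)^2}.
$$

*Proof.* Apply Lemma 4 with $|G|\le n^{1/4}$ and $m\ge c\log n/(\log\log n)^2$. Let $\mathcal J$ consist of the integers $j$ with $n^{1/2}\le2^j\le n^{3/4}/4$. Then $|\mathcal J|\ge c\log n$.

For each $j\in\mathcal J$, form a bipartite graph whose two sides are copies of $G\times\{1,\dots,2^j\}$. Join $(g,a)$ on the left to $(g',a')$ on the right if $g'-g\in S_r$. Label this edge by $(j,k)$, where $k$ is the first index with $g'-g\in S_k$. These disjoint graphs use at most $n$ vertices. Add isolated vertices to reach $n$.

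Give the edges lengths in $(1,2)$ that increase strictly with their labels in lexicographic order. Give every other pair distance $2$. This is a metric.

Let $K_{j,k}$ be the identity plus the adjacency matrix of all edges with label at most $(j,k)$. It belongs to $\mathcal D$. Since $4^j\ge n$,

$$
\|K_{j,k}\|_F^2\le n+\tfrac83\,4^j|G||S_r|\le4^{j+1}|G||S_r|.
$$

For each character $\chi$, choose $k$ to maximize the modulus of $a_\chi=\sum_{g\in S_k}\chi(g)$. Consider the vector equal to $\chi(g)$ on the left side of graph $j$, to $e^{-\mathrm i\arg a_\chi}\chi(g)$ on its right side, and to zero elsewhere. Its normalization $v_{j,\chi}$ is an eigenvector of $K_{j,k}$ with eigenvalue $1+2^j|a_\chi|$. These vectors are orthonormal in $\mathbb C^n$.

A real eigenvector $f$ of $K$ with eigenvalue $\lambda>0$ has $e_K(f)=\lambda\|f\|^2/\|K\|_F$. We may assume $\varrho(M)<\infty$. Applying Lemma 2(c) to the real and imaginary parts of $v_{j,\chi}$ gives

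$$
\frac{v_{j,\chi}^*Mv_{j,\chi}}{\|M\|_F}\ge\frac{|a_\chi|}{2\varrho(M)\sqrt{|G||S_r|}}.
$$

The squares of the left sides sum to at most one. Lemma 4 now yields $\varrho(M)^2\ge c|\mathcal J|m^2$. ∎

## Supplementary Note 3. Kernels in planar tissue

We first record two counting facts. Discs of radius $1/2$ around the points have disjoint interiors. Hence $n\le CL^2$, and

$$
\#\{j:k\le d_{ij}<k+1\}\le C(k+1)\qquad(k=0,1,\dots). \tag{4}
$$

For $0<r\le\sqrt2L$, divide the square into $\lceil\sqrt2L/r\rceil^2\le8L^2/r^2$ equal cells. Each has diameter at most $r$. Cauchy–Schwarz, applied to the cell counts, gives

$$
\#\{(i,j):d_{ij}\le r\}\ge\theta nr^2/8. \tag{5}
$$

**Theorem 3 (Inverse distance has optimal regret).** *In any planar tissue:*

*(a) Every $K\in\mathcal D$ satisfies $K/\|K\|_F\preceq Cn^{-1/2}M_{\rm inv}$, and $\varrho(M_{\rm inv})\le C\sqrt{\log n}$.*

*(b) Every kernel $M$ of finite regret satisfies*

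$$
\frac{c}{\varrho(M)\sqrt k}\le\frac{\lambda_k(M)}{\|M\|_F}\le\frac1{\sqrt k}\qquad(1\le k\le n). \tag{6}
$$

*In particular, $\varrho(M)\ge c\sqrt{\log n}$.*

*Proof of (a).* Let $K_{ij}=w(d_{ij})$. We may set $w(r)=0$ for $r>\sqrt2L$. Regard $w$ as a radial function on $\mathbb R^2$, with $L^2$ norm $\|w\|_2$. Its superlevel sets are discs. Applying (5) to the superlevel sets of $w^2$ and integrating gives $\|K\|_F^2\ge cn\|w\|_2^2$. The diagonal gives $\|K\|_F^2\ge nw(0)^2$. Thus

$$
w(0)+\|w\|_2\le Cn^{-1/2}\|K\|_F. \tag{7}
$$

*Fourier envelope.* The indicator of a disc of radius $r$ has transform $2\pi rJ_1(r|\omega|)/|\omega|$, where $J_1$ is the Bessel function. Its modulus is at most $C|\omega|^{-2}\psi(r|\omega|)$, with $\psi(x)=\min(x^2,x^{1/2})$. Integrating over the superlevel sets of $w$ gives

$$
|\widehat w(\omega)|\le\frac C{|\omega|}\int_0^\infty w(r)\psi'(r|\omega|)\,dr
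\le\frac{C\|w\|_2}{|\omega|}\Big(\int_0^\infty\frac{\psi'(x)^2}{x}\,dx\Big)^{1/2}.
$$

The last integral is finite.

Let $U$ be the difference of two independent uniform points in a disc of radius $1/2$. Define

$$
\bar K_{ij}=\mathbb E\,w(|s_i-s_j+U|),\qquad
\bar W_{ij}=\mathbb E\,|s_i-s_j+U|^{-1}.
$$

Their quadratic forms at $f$ are the continuous quadratic forms of the function obtained by spreading each $f_i$ uniformly over its disc. The transform of $1/|s|$ is $2\pi/|\omega|$. Plancherel's identity therefore gives

$$
0\preceq\bar W,\qquad \bar K\preceq C\|w\|_2\,\bar W. \tag{8}
$$

*Removing the smoothing.* The vector $U$ has mean zero, bounded density and length at most one. Taylor expansion gives $|\bar W_{ij}-W_{ij}|\le Cd_{ij}^{-3}$ for $d_{ij}\ge2$, and all other entries are bounded. By (4), the absolute row sums of $\bar W-W$ are at most an absolute constant, which we call $\kappa_0$. Hence $\bar W\preceq W+\kappa_0I$.

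If $k\le d_{ij}<k+1$, monotonicity gives $|K_{ij}-\bar K_{ij}|\le w((k-1)_+)-w(k+2)$. By (4), the absolute row sums of $K-\bar K$ are at most

$$
C\sum_{k\ge0}(k+1)\big[w((k-1)_+)-w(k+2)\big]=3C\sum_{k\ge0}w(k).
$$

For $k\ge1$, we have $kw(k)^2\le2\int_{k-1}^kw(r)^2r\,dr$. Cauchy–Schwarz over $k\le\sqrt2L$ then gives

$$
\|K-\bar K\|_{\rm op}\le C\big(w(0)+\|w\|_2\sqrt{\log n}\big).
$$

Combining this with (7) and (8) proves the matrix inequality. By (4), $\|M_{\rm inv}\|_F^2\le Cn\log n$. The regret bound follows from Lemma 2(b), since rescaling a kernel leaves its regret unchanged.

*Proof of (b).* Fix $1\le r\le L$, and let $K_{ij}=1\{d_{ij}\le r\}$. By (4), $\|K\|_{\rm op}\le Cr^2$ and $\|K\|_F\le Cr\sqrt n$.

Cover the square by a grid of at most $9L^2/r^2$ cells of side $r/2$. Cells with at least $\theta r^2/18$ points contain at least half of all points, and each contains at most $Cr^2$. Among these cells, keep the largest class whose two grid indices are fixed modulo four. This leaves at least $c_1n/r^2$ cells, pairwise more than $r$ apart.

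On the span of their indicators, $f^\top Kf\ge(\theta r^2/18)\|f\|^2$. Therefore $e_K(f)\ge cr\|f\|^2/\sqrt n$ on that span. Lemma 2(c) and the min–max principle give

$$
\frac{\lambda_k(M)}{\|M\|_F}\ge\frac{cr}{\varrho(M)\sqrt n}\qquad(k\le c_1n/r^2).
$$

For $k\le c_1n$, take $r=\min\{L,\sqrt{c_1n/k}\}\ge c\sqrt{n/k}$. For larger $k$, use $e_I(f)=\|f\|^2/\sqrt n$. This proves the left inequality in (6). The right inequality follows from $k\lambda_k^2\le\|M\|_F^2$. Summing the squares of the left inequality gives $\varrho(M)^2\ge c\log n$. ∎

### Standard kernels have polynomial regret

By Lemma 2(c), a kernel that is not positive definite has infinite regret. This includes zero-diagonal adjacency matrices and all low-rank kernels.

**Corollary 3.1.** *Each of the following kernels has regret at least $cn^{1/4}$.*

*(a) In planar tissue, $M_{ij}=w(d_{ij}/h)$ for any $h>0$, where $w\ge0$ is fixed and nonincreasing, $w(0)=1$, and $0<\int_0^\infty w(r)r\,dr<\infty$. Here $c$ may depend on $w$.*

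*(b) On a square grid with four-neighbor normalized adjacency $\widetilde A$, the CAR kernel $M=(I-\rho\widetilde A)^{-1}$ for any $0<\rho<1$.*

*Proof.* For (a), the diagonal and (5) give $\|M\|_F\ge c\sqrt n\max\{1,\min(h,L)\}$. By (4), $\lambda_1\le C(1+h^2)$. Also $\lambda_n\le1$. Apply (6) with $k=1$ if $h\le n^{1/4}$, and with $k=n$ otherwise.

For (b), $\lambda_k=(1-\rho+\rho\nu_k)^{-1}$, where $0=\nu_1\le\dots\le\nu_n$ are the normalized Laplacian eigenvalues. The cosine eigenbasis of the unnormalized grid Laplacian, together with the degree bounds, gives $\nu_k\le Ck/n$. The trace gives $\nu_n\ge1$.

Put $j=\lceil\sqrt n\rceil$. Since $\|M\|_F\ge\sqrt j\lambda_j$, inequality (6) implies

$$
\varrho(M)\ge c\,\frac{n^{1/4}\lambda_j}{\sqrt k\,\lambda_k}\qquad\text{for every }k.
$$

If $1-\rho\ge n^{-1/2}$, then $\lambda_j\ge c\lambda_1$, and we take $k=1$. Otherwise $\lambda_j\ge c\sqrt n$ and $\lambda_n\le1$, and we take $k=n$. ∎

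### Unknown baseline, unknown variance and non-Gaussian noise

**Corollary 3.2 (Permutation calibration).** *In planar tissue, let $x_i=b+f_i+\varepsilon_i$, where $\sum_if_i=0$, $f\ne0$, and the $\varepsilon_i$ are independent with mean zero and vari at most $\sigma^2$. The level-$\alpha$ upper-tail permutation test of Moran's $I$ with weights $W$ has power at least $\beta$ whenever some $K\in\mathcal D$ satisfies*

$$
\frac{f^\top Kf}{\|K\|_F}\ge C\sqrt{\log n}\,\Big(\sigma^2+\frac{\|f\|^2}{\sqrt n}\Big).
$$

The test is valid under every exchangeable null. The last term is $e_I(f)$, so the condition also asks that some spatial kernel outperform the identity by a factor of order $\sqrt{\log n}$.

*Proof.* Let $M=M_{\rm inv}$ and $D=f^\top Mf$. For any fixed $\eta\in(0,1)$, Theorem 3(a) and a sufficiently large $C$ give

$$
\sigma^2\|M\|_F+\kappa\|f\|^2\le\eta D.
$$

Let $H$ be the centering matrix and $y=Hx$. Moran's $I$ is a permutation-invariant positive multiple of

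$$
y^\top Wy=f^\top Wf+2f^\top WH\varepsilon+\varepsilon^\top HWH\varepsilon.
$$

The first term is at least $(1-\eta)D$. The second has mean zero and variance at most

$$
4\sigma^2\|Wf\|^2\le8\sigma^2\|M\|_F(D+\kappa\|f\|^2)\le16\eta D^2.
$$

Expand the third as $\varepsilon^\top W\varepsilon-2\bar\varepsilon\,\mathbf1^\top W\varepsilon+\bar\varepsilon^2\mathbf1^\top W\mathbf1$. Because $W$ has zero diagonal, Cauchy–Schwarz bounds its mean absolute value by $5\sigma^2\|W\|_F\le5\eta D$.

It remains to bound the critical value. Put $p_a=\sum_iy_i^a$, so that $p_1=0$ and $p_4\le p_2^2$. Sums over distinct indices satisfy

$$
\sum y_i^2y_j^2=p_2^2-p_4,\qquad
\sum y_i^2y_jy_k=2p_4-p_2^2,\qquad
\sum y_iy_jy_ky_l=3p_2^2-6p_4.
$$

Under a uniform permutation $\pi$, the corresponding moments are at most $Cp_2^2/n^2$, $Cp_2^2/n^3$ and $Cp_2^2/n^4$ in absolute value. Their total coefficients in $(y_\pi^\top Wy_\pi)^2$ are at most $2\|W\|_F^2$, $4n\|W\|_F^2$ and $n^2\|W\|_F^2$. Thus

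$$
\mathbb E_\pi(y_\pi^\top Wy_\pi)^2\le C\|W\|_F^2\,\|y\|^4/n^2.
$$

By Markov's inequality, the test rejects once $y^\top Wy>C\|W\|_F\|y\|^2/n$. This threshold has expectation at most $C\|W\|_F(\sigma^2+\|f\|^2/n)\le C\eta D$, with $C$ independent of $\eta$. Choose $\eta$ small and apply the Markov and Chebyshev inequalities. ∎

## Supplementary Note 4. Kernels on trees and graphs

**Theorem 4 (Lineage trees).** *If $d$ is an ultrametric, such as time to the most recent common ancestor, there is a kernel with $\varrho(M)\le C\sqrt{\log n}$ that can be applied to a vector in $O(n\log^2n)$ operations. This order of regret is optimal on balanced binary trees.*

*Proof.* For each distinct distance $r$, the matrix $A_r=(1\{d_{ij}\le r\})$ is block diagonal, with one all-ones block for each clade at height $r$. Order the leaves so that clades are intervals. Group the heights according to $4^{j-1}<\|A_r\|_F^2\le4^j$. There are at most $C\log n$ nonempty groups.

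Take the coarsest partition in group $j$. Recursively halve each of its blocks, as evenly as possible, stopping at singletons. Let $D_{j,\ell}=\sum_U\mathbf1_U\mathbf1_U^\top$, summed over the resulting intervals of depth $\ell$. Within a block of size $b$, these intervals exist only when $2^\ell<2b$ and have size at most $2b/2^\ell$. Hence

$$
\|D_{j,\ell}\|_F^2\le2\cdot4^j2^{-\ell}.
$$

A clade at any height in group $j$ is a disjoint union of such intervals, with at most two at each depth. Different clades at that height use different intervals. Cauchy–Schwarz, with $2\sum_{\ell\ge0}(\ell+1)^{-2}<4$, gives

$$
A_r\preceq4\sum_\ell(\ell+1)^2D_{j,\ell}.
$$

Every $K\in\mathcal D$ equals $\sum_rc_rA_r$ with $c_r\ge0$. Let $b_j$ be the sum of the coefficients in group $j$. Since $\langle A_r,A_{r'}\rangle=\min(\|A_r\|_F^2,\|A_{r'}\|_F^2)$, we have $b_j\le2^{1-j}\|K\|_F$. Thus

$$
K/\|K\|_F\preceq M:=8\sum_{j,\ell}2^{-j}(\ell+1)^2D_{j,\ell}.
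$$

The inner product of two 0/1 matrices is at most the smaller squared norm. For fixed $\ell$, this gives

$$
\Big\|\sum_j2^{-j}D_{j,\ell}\Big\|_F^2\le2^{1-\ell}\sum_{j,j'}2^{-|j-j'|}\le C2^{-\ell}\log n.
$$

The triangle inequality over $\ell$ yields $\|M\|_F\le C\sqrt{\log n}$, and Lemma 2(b) applies. Each of the $O(\log^2n)$ matrices $D_{j,\ell}$ can be applied in linear time.

On a balanced binary tree, each power of two $k\le n$ gives an $A_r$ proportional to a rank-$k$ projection. By Lemma 2(c), any kernel of finite regret has $\lambda_k(M)/\|M\|_F\ge1/(\varrho(M)\sqrt k)$ for these $k$. Summing squares over dyadic ranges gives $\varrho(M)^2\ge c\log n$. ∎

**Proposition 4.1 (Low-pass graph filters).** *Let $u_1,\dots,u_n$ be orthonormal Laplacian eigenvectors in order of increasing frequency. Replace $\mathcal D$ by the nonzero kernels $\sum_ka_ku_ku_k^\top$ with $a_1\ge\dots\ge a_n\ge0$. Then*

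$$
\min_M\varrho(M)=\Big(\sum_{k=1}^n\frac1k\Big)^{1/2},
$$

*and the minimum is attained by $M=\sum_kk^{-1/2}u_ku_k^\top$.*

*Proof.* The class contains $I$, so Lemma 2 remains valid. The inequality $a_k\le\|K\|_F/\sqrt k$ gives the upper bound. The projection onto the first $k$ modes has efficacy $k^{-1/2}$ at $u_k$. Hence $u_k^\top Mu_k/\|M\|_F\ge1/(\varrho(M)\sqrt k)$ for every $M$ of finite regret. Sum the squares. ∎

## Supplementary Note 5. Tests of arbitrary form

**Theorem 5 (The optimal regret of any test).**

*(a) For every dissimilarity, the test that rejects when $|T(z)|>\sqrt{336J/\alpha}$ has level at most $\alpha$ and regret at most $C(\log n)^{1/4}$.*

*(b) In every sufficiently large planar tissue, each level-$\alpha$ test has regret at least $c(\log n)^{1/4}$.*

*Proof of (a).* Put $u_h=2^{-3\ell(h)/4}$ and $P(f)=\sum_hu_h(f^\top B_hf)^2$. For $K\in\mathcal D$, Lemma 3 gives

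$$
(f^\top Kf)^2\le\Big(\sum_hc_h^2/u_h\Big)P(f)\le13\|K\|_F^2P(f).
$$

Thus $P(f)\ge e_*(f)^2/13$.

The polynomial $T$ is the degree-four Hermite polynomial with leading part $P$. Explicitly, $T(z)=\mathbb E\,P(z+\mathrm ig)$ for an independent $g\sim N(0,I)$. Consequently $\mathbb E\,T(f+\varepsilon)=P(f)$.

By Hermite orthogonality, its null second moment is $4!$ times the squared norm of the symmetrization of $\sum_hu_hB_h\otimes B_h$. The Haar vectors are orthonormal and $h\mapsto B_h$ has norm at most $\sqrt2$. Therefore

$$
\mathbb E\,T(\varepsilon)^2\le24\cdot4\sum_hu_h^2\le96J\sum_{\ell\ge0}2^{-\ell/2}\le336J.
$$

Markov's inequality gives the level.

Under the alternative, $(\mathbb ET^2)^{1/2}\ge P(f)$. By (1), the acceptance probability is at most $C(\sqrt J/P(f))^{1/4}$. This is below $1-\beta$ when $e_*(f)\ge CJ^{1/4}$.

*Proof of (b).* For $1\le j\le\log_2L$, let $G_j$ be the Gaussian kernel $\exp(-d^2/4^j)$, normalized to unit Frobenius norm. It is positive semidefinite and belongs to $\mathcal D$. Before normalization its entries are at most one, its row sums are at most $C4^j$ by (4), and its squared norm is at least $cn4^j$ by (5). Hence

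$$
\|G_j\|_{\rm op}\le C2^j/\sqrt n,\qquad
0\le\langle G_j,G_{j'}\rangle\le C2^{-|j-j'|}. \tag{9}
$$

Put $m=\lfloor\sqrt{\log_2L}\rfloor$. Split $\{1,\dots,m^2\}$ into $m$ groups of size $m$. Form $S$ by choosing one index uniformly and independently from each group. Given $S$, draw

$$
f\sim N(0,\Sigma_S),\qquad \Sigma_S=\delta\sum_{j\in S}G_j.
$$

For a sufficiently small constant $\delta$, (9) gives $\|\Sigma_S\|_{\rm op}\le1/2$.

Let $\mathcal L$ be the likelihood ratio of the resulting mixture to the null, and let $(S',f')$ be an independent copy of $(S,f)$. Then

$$
\mathbb E_0\mathcal L^2=\mathbb E\,e^{f^\top f'}
=\mathbb E\det(I-\Sigma_S\Sigma_{S'})^{-1/2}
\le\mathbb E\exp\langle\Sigma_S,\Sigma_{S'}\rangle.
$$

Condition on $S'$ and put $X_j=\delta\langle G_j,\Sigma_{S'}\rangle$. By (9), $0\le X_j\le C\delta^2\le1$ and $\sum_jX_j\le C\delta^2m$. Independence across groups and the bound $e^x\le1+2x$ on $[0,1]$ give

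$$
\mathbb E\Big[\exp\Big(\sum_{j\in S}X_j\Big)\,\Big|\,S'\Big]\le\exp\Big(\frac2m\sum_jX_j\Big)\le e^{C\delta^2}.
$$

For small fixed $\delta$, every level-$\alpha$ test therefore has average power at most $\alpha+1/4$.

On the other hand, $\Sigma_S\in\mathcal D$ is positive semidefinite, so

$$
e_*(f)\ge f^\top\Sigma_Sf/\|\Sigma_S\|_F.
$$

Given $S$, the right side has mean $\|\Sigma_S\|_F\ge\delta\sqrt m$ and variance at most $2\|\Sigma_S\|_{\rm op}^2\le1/2$. It exceeds $\delta\sqrt m/2$ with probability tending to one. A test with regret below $\delta\sqrt m/2$ would thus have average power at least $\beta-o(1)$. This is impossible for large $n$, since $\beta>\alpha+1/2$. Finally, $\sqrt m\ge c(\log n)^{1/4}$. ∎

**Remark (bandwidth selection with hindsight).** Let $\Sigma=\sum_{1\le j\le\log_2L}G_j$ and $f\sim N(0,\Sigma)$. As above, $e_*(f)\ge c\sqrt{\log n}$ with probability tending to one. By (9), each $e_{G_j}(f)=f^\top G_jf$ has mean at most $C$ and variance at most

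$$
2\|\Sigma\|_{\rm op}\|G_j\|_{\rm op}\langle\Sigma,G_j\rangle\le C2^j/\sqrt n.
$$

These variances have bounded sum. Chebyshev's inequality and a union bound give $\max_je_{G_j}(f)\le C$ with probability at least $1/2$. For some pattern, therefore, even the best kernel in this list loses a factor $c\sqrt{\log n}$. The untuned inverse-distance kernel never loses more than this order.
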